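\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\ovR}{\overline{R}}
\newcommand{\ovx}{\overline{x}}
\newcommand{\ovy}{\overline{y}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Local stability of the max-min fair Rate Control Protocol (RCP)
with multiple bottlenecks per route}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the small buffer fluid model of the max-min fair Rate Control
Protocol (RCP), with arbitrary topology and heterogeneous propagation
delays. Voice and Raina proved local stability when every link has loop gain
less than $1$ and every route has exactly one bottleneck, and asked whether
the second assumption is needed. We give a decentralised condition for local
stability which allows any number of bottlenecks. It bounds the loop gain of
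a link in terms of the mean number of bottlenecks on the routes which that
link limits. If this mean is at most $m$, then gains below $3/4$ suffice for
$m=2$, and gains below $1/(m-1)$ suffice for $m\geq 3$. For every integer
$m\geq 3$ we show, by constructing unstable networks, that $1/(m-1)$ is the
exact threshold under this bound on the mean. In particular, the condition
of Voice and Raina is not sufficient in general.
\end{abstract}

\noindent {\bf keywords} rcp, max-min fairness, multiple bottlenecks,
propagation delays, stability.

\section{Introduction}

In the Rate Control Protocol (RCP) \cite{rcp} each link advertises a rate,
and each source adopts the smallest rate advertised along its route. The
minimum is what makes the equilibrium max-min fair. It is also an obstacle
to analysis. When several links on a route advertise the same equilibrium
rate, control of that route can pass between them under arbitrarily small
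perturbations, and the system has no linearisation. Such ties arise
naturally in networks with symmetry.

The delay stability results of which we are aware avoid this situation. A
single bottleneck is treated in \cite{bala}, and a global condition for a
single bottleneck is given in \cite{var}. Kelly, Raina and Voice \cite{krv}
obtain local stability over general networks for a proportionally fair
variant of RCP, in which a smooth function replaces the minimum. For other
max-min controllers, Zhang, Kang and Loguinov \cite{zkl} treat networks with
fixed bottleneck assignments. On the negative side, Jain and Loguinov
\cite{piqi} report that RCP can be unstable in certain topologies, and
Andrews and Slivkins \cite{as} construct oscillating networks for a TCP-like
controller.

The closest work is that of Voice and Raina \cite{vr}, whose model we use.
They associate with each link $l$ a loop gain $a_l$, defined in
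(\ref{eq:am}) below. Their Theorem~2.3 (in the numbering of the arXiv
version) gives local stability if $a_l<1$ for all $l$ and each route has
only one bottleneck. They report numerical evidence that the restriction on
bottlenecks may be unnecessary, and leave the question open.

Our contribution is to remove this restriction and to determine the cost of
doing so. Let $m_l$ be the mean number of bottlenecks on the routes for
which $l$ is a bottleneck. We prove local stability whenever
$a_l<\Theta(m_l)$ for all $l$, for an explicit decreasing function $\Theta$
with
$$
\Theta(1)=\frac{\pi}{2},\qquad \Theta(2)=\frac34,\qquad
\Theta(m)=\frac{1}{m-1}\quad (m\geq 3).
$$
The case in which every $m_l=1$ contains the theorem of \cite{vr}. The
constant $\pi/2$ there comes from a known scalar result \cite{bc}, and what
is new is the case $m_l>1$. In place of linearisation we estimate the total
area by which an advertised rate falls below its equilibrium value. We then
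show that, for each integer $m\geq3$, the constant $1/(m-1)$ cannot be
increased over the class of networks with $m_l\leq m$ for all $l$. Taking
$m=3$ answers the question of \cite{vr} in the negative, with any bound
above $1/2$ on the gains.

The paper is arranged as follows. Section~2 describes the model and proves
the stability condition, treating first one link and then the network.
Section~3 constructs the unstable networks. Section~4 gives a summary and
some open questions.

\section{RCP over networks with multiple bottlenecks}

We write $u^+=\max\{u,0\}$, $u^-=\max\{-u,0\}$ and $u\wedge v=\min\{u,v\}$.
The letter $K$ denotes a constant whose value may change from line to line.

\subsection{Model description}

There is a finite set $J$ of links and a finite set $S$ of routes. Each
route uses a non-empty set of links, and different routes may use the same
set. For $l\in r$, the delays from the source of $r$ to $l$, and from $l$
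back to the source, are $\tau_{rl}\geq0$ and $\tau_{lr}\geq0$. Their sum is
the round trip time $\tau_r$, and we put $\tau=\max_r\tau_r$. The flow rates
$x_r$, loads $y_l$ and advertised rates $R_l>0$ satisfy
\begin{gather}
x_r(t)=\min_{l\in r}R_l(t-\tau_{lr}),\qquad
y_l(t)=\sum_{r:l\in r}x_r(t-\tau_{rl}), \label{eq:xy}\\
\dot R_l(t)=-R_l(t)f_l\big(y_l(t)\big),\qquad
f_l(y)=\frac{\alpha_l(y-C_l)}{d_lC_l}+\frac{\beta_lp_l(y)}{d_l^2C_l}.
\label{eq:R}
\end{gather}
Here $\alpha_l$ and $\beta_l$ are positive parameters, $C_l$ is the
capacity, and the constant $d_l>0$ is the average round trip time at $l$.
The mean queue length $p_l$ is non-negative, non-decreasing and continuously
differentiable. We assume that $f_l$ has a positive zero $\ovy_l$, which is
then unique. Initial data are continuous functions on $[-2\tau,0]$.
\medskip

\noindent{\bf Bottlenecks.} Let $\ovx$ be the max-min fair allocation for
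the capacities $\ovy_l$, and let $\ovR_l=\max_{r:l\in r}\ovx_r$. Link $l$ is
\emph{saturated} if $\sum_{r:l\in r}\ovx_r=\ovy_l$. A saturated link
$l\in r$ with $\ovR_l=\ovx_r$ is a \emph{bottleneck} of $r$. The set $B_r$
of bottlenecks of $r$ is non-empty, by the usual characterisation of max-min
fairness \cite{bg}.

An unsaturated link whose initial data exceed $\ovR_l$ by a fixed margin
raises its rate for as long as the flows are near $\ovx$, so it never
attains a minimum in (\ref{eq:xy}). As in \cite{vr}, we discard such links
and assume that all links are saturated. Then $\ovR$ is an equilibrium. It
need not be isolated, since a link which shares all its routes with other
bottlenecks can rest at a higher rate.

Let $S_l=\{r:l\in B_r\}$, and define
\begin{equation}
\kappa_l=\ovR_lf_l'(\ovy_l),\qquad
a_l=\kappa_l\sum_{r\in S_l}\tau_r,\qquad
m_l=\frac{1}{|S_l|}\sum_{r\in S_l}|B_r|. \label{eq:am}
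\end{equation}
The hypotheses of \cite[Theorem 2.3]{vr} are that $a_l<1$ and $m_l=1$ for
all $l$.

\subsection{Local stability with propagation delays}

Set $\Theta(1)=\pi/2$ and, for real $m>1$,
\begin{equation}
\Theta(m)=\min\left\{\frac{1}{m-1},\ \frac1m+\frac{4m+1}{4(m+1)^2}\right\}.
\label{eq:Theta}
\end{equation}
This function is decreasing, $\Theta(m)>1/m$, and $\Theta(2)=3/4$. For
$m\geq3$ we have $(4m+1)m(m-1)/(m+1)^2\geq 39/8>4$, so that
$\Theta(m)=1/(m-1)$.

We begin with one link. Let $\mu$ be a finitely supported probability
measure on $[0,\infty)$, which will be the distribution of its rescaled
round trip times. Write $(\mu*u)(t)=\int u(t-s)\,d\mu(s)$, and put
$$
a=\int s\,d\mu(s),\qquad b=\int (s\wedge1)\,d\mu(s),\qquad
\sigma=a-b\max\left\{\frac12,\ 1-\frac{3b}{4}\right\}.
$$
Note that $\sigma\geq0$. The first lemma bounds an undershoot by looking
back from the preceding zero, a device familiar from stability theorems such
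as Yorke's \cite{yorke}.

\begin{lemma}\label{lem:under}
Let $q$ be locally Lipschitz on $(-\infty,T]$, with $q(0)\geq0$, $q\leq M$
for some $M>0$, and $\dot q\geq-\mu*q^+$ almost everywhere. Then
$q\geq-\sigma M$ on $[0,T]$.
\end{lemma}

\begin{proof}
Suppose that $q(t_1)<0$ for some $t_1\in[0,T]$, and let $t_0$ be the last
zero of $q$ before $t_1$. For $v\geq0$ put
$\phi(v)=M^{-1}\max_{[t_0-v,t_0]}q$. Then $\phi(0)=0$, $\phi\leq1$ and
$\phi$ is non-decreasing. It is $1$-Lipschitz because $\dot q\geq-M$. Hence
$\phi(v+s)\leq\phi(v)+(s\wedge1)$, and integrating the inequality for
$\dot q$ backwards from $t_0$ gives
$$
\phi(v)\leq\int_0^v\!\!\int\phi(v'+s)\,d\mu(s)\,dv'
\leq\int_0^v\big(\phi(v')+b\big)\,dv'.
$$
So $\phi(v)\leq\min\{v,b(e^v-1)\}$. Since $e-2<3/4$, it follows that
$\int_0^1\phi\leq\min\{1/2,3b/4\}$. As $1-\phi$ is non-negative and
non-increasing, $\int_0^s(1-\phi)\geq(s\wedge1)\int_0^1(1-\phi)$. Finally,
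$q^+$ vanishes on $[t_0,t_1]$, so
$$
-q(t_1)\leq\int_{t_0}^{t_1}\mu*q^+
\leq M\int\!\!\int_0^s\phi(v)\,dv\,d\mu(s)\leq\sigma M. \qedhere
$$
\end{proof}

The next lemma concerns a switched equation, which will serve as an adjoint
to the equation of the link.

\begin{lemma}\label{lem:adj}
Let $m>1$ and $a<\Theta(m)$. There are constants $0\leq c<1/(m-1)$ and $M$,
depending only on $\mu$ and $m$, with the following property. For any $T>0$
and measurable $E\subset[0,T]$, the solution of
$$
\psi(t)=0\quad(t\leq0),\qquad
\dot\psi=\begin{cases}1-\mu*\psi&\text{on }E,\\
-\mu*\psi^+&\text{on }[0,T]\setminus E,\end{cases}
$$
satisfies $-c\leq\psi\leq M$.
\end{lemma}

\begin{proof}
The right hand side is measurable in time and Lipschitz in the history of
$\psi$, so there is a unique Lipschitz solution. Put $c_T=\max\psi^-$ and
$M_T=\max\{1,\max\psi\}$. Almost everywhere on $(-\infty,T]$,
$$
-\mu*\psi^+\leq\dot\psi\leq(1-\mu*\psi)^+\leq\mu*(1-\psi)^+.
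$$
Lemma~\ref{lem:under} therefore applies to both $\psi$ and $1-\psi$, giving
\begin{equation}
c_T\leq\sigma M_T,\qquad M_T-1\leq\sigma(1+c_T). \label{eq:cM}
\end{equation}
We also have
\begin{equation}
M_T-1\leq b(M_T+c_T). \label{eq:Mb}
\end{equation}
To see this, suppose that $M_T>1$ and let $t$ be the first time at which
$\psi=M_T$. Then $(\mu*\psi)(t)\leq1$, since otherwise $\psi$ would be
non-increasing just before $t$. From $\dot\psi\leq1+c_T$ and $\psi\geq-c_T$
we get $\psi(t-s)\geq M_T-(M_T+c_T)(s\wedge1)$. Integrating against $\mu$
gives (\ref{eq:Mb}).

Let $b_0=1/(m+1)$, and suppose first that $b\geq b_0$. The function
$b\max\{1/2,1-3b/4\}$ is increasing, and equals $(4m+1)/(4(m+1)^2)$ at
$b_0$. Thus $\sigma<1/m$, and (\ref{eq:cM}) gives
$c_T\leq\sigma/(1-\sigma)<1/(m-1)$.

Suppose instead that $b<b_0$, and consider on $[0,b_0]$ the function
$$
G(v)=v-\frac34v^2+\frac{1-v}{m-1+v},\qquad
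G'(v)=1-\frac32v-\frac{m}{(m-1+v)^2}.
$$
For $m\geq5/2$ it is concave, since $G''\leq-3/2+2m/(m-1)^3<0$. For
$m\leq5/2$ it is decreasing, since $G'(v)$ increases with $m$, and at
$m=5/2$ we have $G'(v)\leq G'(0)=-1/9$. In both cases
$G(b)\geq\min\{G(0),G(b_0)\}=\Theta(m)>a$. This says that
$(m-1)\sigma<1-b-b\sigma$. By (\ref{eq:cM}) and (\ref{eq:Mb}),
$(1-b)c_T\leq\sigma(1+bc_T)$, and so
$$
c_T\leq\frac{\sigma}{1-b-b\sigma}<\frac1{m-1}.
$$
Neither bound on $c_T$ depends on $T$ or $E$, and (\ref{eq:cM}) then bounds
$M_T$.
\end{proof}

We can now treat a link whose flows are held back by other links in an
arbitrary way. Below, $u$ is the deviation of its rate from equilibrium, $P$
is the part of the permitted excess flow which actually arrives, and $F$ is
the additional shortfall imposed by other links.

\begin{theorem}\label{th:link}
Let $m>1$ and $a<\Theta(m)$, and let $\mu$ be supported in $[0,s_0]$. There
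are constants $0\leq c<1/(m-1)$ and $K$, depending only on $\mu$, $s_0$ and
$m$, with the following property. Suppose that $u$ is continuous on
$[-s_0,T]$ and absolutely continuous on $[0,T]$, where
\begin{equation}
\dot u=-P+\mu*u^-+F+w,\qquad 0\leq P\leq\mu*u^+,\qquad F\geq0,
\label{eq:link}
\end{equation}
with $P$, $F$ and $w$ integrable. Then
$$
\int_0^Tu^-\leq c\int_0^TF+K\Big(\sup_{[-s_0,0]}|u|+\int_0^T|w|\Big).
$$
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:adj} with $E=\{t\in[0,T]:u(T-t)<0\}$, and put
$\lambda(t)=\psi(T-t)$. Then $-c\leq\lambda\leq M$, and $\lambda=0$ on
$[T,\infty)$. For almost every $t\in[0,T]$,
\begin{align*}
u\dot\lambda&=u^-+u^+\int\lambda^+(t+s)\,d\mu(s)
-u^-\int\lambda(t+s)\,d\mu(s),\\
\lambda\dot u&\geq-\lambda^+(\mu*u^+)+\lambda(\mu*u^-)-cF-K|w|.
\end{align*}
Add these and integrate over $[0,T]$. The left hand side becomes
$-\lambda(0)u(0)$. The delayed terms cancel apart from the initial data,
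because
$$
\int_0^T\big(u^+(t)\lambda^+(t+s)-u^+(t-s)\lambda^+(t)\big)dt
=-\int_{-s}^0u^+(t)\lambda^+(t+s)\,dt,
$$
and the same identity holds with $u^-$ and $\lambda$ in place of $u^+$ and
$\lambda^+$. The result follows.
\end{proof}

We turn to the network. The induction over equilibrium rates in the next
proof is taken from \cite{vr}. Theorem~\ref{th:link} is what allows us to
handle links of equal rate together.

\begin{theorem}\label{th:main}
Suppose that
\begin{equation}
a_l<\Theta(m_l)\qquad\text{for all }l\in J. \label{eq:cond}
\end{equation}
Then there are $\rho,K>0$ such that every solution of
(\ref{eq:xy}--\ref{eq:R}) with
$\Delta=\max_l\sup_{[-2\tau,0]}|R_l-\ovR_l|<\rho$ satisfies
\begin{equation}
\max_{l\in J}\sup_{t\geq0}|R_l(t)-\ovR_l|
+\sum_{r\in S}\int_0^\infty|x_r(t)-\ovx_r|\,dt\leq K\Delta. \label{eq:concl}
\end{equation}
Moreover $x(t)\to\ovx$, and $R(t)$ converges to an equilibrium. If $l$ is
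the only bottleneck of some route, then $R_l(t)\to\ovR_l$.
\end{theorem}

\begin{proof}
Put $u_l=R_l-\ovR_l$ and $z_r=x_r-\ovx_r$. Fix $T>0$ and suppose that
$|u_l|\leq\rho_0$ on $[-2\tau,T]$ for all $l$. If $\rho_0$ is small enough,
then $z_r(t)=\min_{j\in B_r}u_j(t-\tau_{jr})$. Define
$\xi_l=\kappa_l(y_l-\ovy_l)-R_lf_l(y_l)$. Then
\begin{equation}
\dot u_l=-\kappa_l\sum_{r\in S_l}z_r(t-\tau_{rl})+w_l,\qquad
w_l=\xi_l-\kappa_l\sum_{r\notin S_l:\,l\in r}z_r(t-\tau_{rl}),
\label{eq:ul}
\end{equation}
and $|\xi_l|\leq\epsilon(\rho_0)|y_l-\ovy_l|$, where $\epsilon(\rho_0)\to0$
as $\rho_0\to0$. Let $\Gamma=\Delta+\sum_l\int_0^T|\xi_l|$. We claim that
\begin{equation}
\sup_{[-2\tau,T]}|u_l|\leq K\Gamma,\qquad
\int_{-\tau}^T|z_r|\leq K\Gamma\quad(r\in S_l), \label{eq:claim}
\end{equation}
for every $l$, with $K$ independent of $T$, $\rho_0$ and the solution.

We take the distinct values of $\ovR_l$ in increasing order. Let $J'$ be the
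set of links with a given value, and assume (\ref{eq:claim}) for all smaller
values. For $l\in J'$, each route in the sum defining $w_l$ has
$\ovx_r<\ovR_l$, so $\int_0^T|w_l|\leq K\Gamma$. Also $B_r\subset J'$ for
$r\in S_l$. Put $I_l=\int_0^Tu_l^-$ and $I=\max_{l\in J'}I_l$. Let $\mu_l$
be the empirical distribution of the numbers $\kappa_l|S_l|\tau_r$,
$r\in S_l$, which has mean $a_l$.

Suppose that $m_l=1$. After multiplying time by $\kappa_l|S_l|$, equation
(\ref{eq:ul}) is a forced version of $\dot u=-\mu_l*u$. This linear equation
is exponentially stable whenever the finitely supported probability measure
$\mu_l$ has mean less than $\pi/2$; see Bernard and Crauste
\cite[Theorems 2.4 and 4.5]{bc}, who attribute this case of their result to
Krisztin. Variation of constants gives $I_l\leq K\Gamma$.

Suppose that $m_l>1$. For $r\in S_l$ we have
$z_r(t-\tau_{rl})\leq u_l(t-\tau_r)$, and
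$$
0\leq z_r^-(t-\tau_{rl})-u_l^-(t-\tau_r)
\leq\sum_{j\in B_r\setminus\{l\}}u_j^-(t-\tau_{rl}-\tau_{jr}).
$$
Let $F$ be the average over $r\in S_l$ of the middle expression, and let $P$
be the average of $z_r^+(t-\tau_{rl})$. Then
$\int_0^TF\leq(m_l-1)I+K\Delta$, and the same change of time puts
(\ref{eq:ul}) in the form (\ref{eq:link}). Theorem~\ref{th:link} gives
$$
I_l\leq c_l(m_l-1)I+K\Gamma,\qquad\text{where }c_l(m_l-1)<1.
$$
Taking the maximum over $l\in J'$, we conclude that $I\leq K\Gamma$.

It follows that $\int_{-\tau}^Tz_r^-\leq K\Gamma$ for $l\in J'$ and
$r\in S_l$. Integrating (\ref{eq:ul}) gives $u_l\leq K\Gamma$, and hence
$\dot u_l\geq-K\Gamma-|w_l|$. So $u_l^-(t)\leq u_l^-(s)+K\Gamma$ whenever
$0\leq s\leq t\leq\min\{s+1,T\}$. Taking $s=0$ if $t\leq1$, and otherwise
averaging over $s\in[t-1,t]$, we find that $u_l^-(t)\leq K\Gamma$.
Integrating (\ref{eq:ul}) once more gives
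$\int_0^Tz_r^+(t-\tau_{rl})\,dt\leq K\Gamma$. The part of $[-\tau,T]$ which
this integral omits has length $\tau$, and $|z_r|\leq K\Gamma$ there. This
proves (\ref{eq:claim}).

By (\ref{eq:claim}), $\Gamma\leq\Delta+K\epsilon(\rho_0)\Gamma$. Fix
$\rho_0$ so small that this implies $\Gamma\leq2\Delta$. If $\Delta$ is
small enough, (\ref{eq:claim}) then shows that $\max_l|u_l|$ never reaches
$\rho_0$. Thus $T$ is arbitrary and (\ref{eq:concl}) holds. Each $\dot u_l$
is now integrable on $[0,\infty)$, so $R(t)$ converges. Each $z_r$ therefore
converges, and its limit is zero because it is integrable. The remaining
assertions follow from (\ref{eq:xy}).
\end{proof}

Condition (\ref{eq:cond}) involves only the flows through $l$, and not the
size of the network. It holds in particular if $m_la_l\leq1$. To express it
in terms of protocol parameters, suppose that $d_l$ is replaced by the per
packet average $\ovy_l^{\,-1}\sum_{r:l\in r}\ovx_r\tau_r$, as suggested in
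\cite{vr}. Since $\ovy_l\leq C_l$, it is then enough that
$$
\alpha_l+\frac{\beta_lp_l'(\ovy_l)}{d_l}<\Theta(m_l).
$$
As $\Theta$ is decreasing, any upper bound may be used for $m_l$, such as
the greatest number of hops on a route through $l$.

\section{Loss of local stability}

We now show that the dependence on $m_l$ in Theorem~\ref{th:main} is exact
at every integer from $3$ onwards.

\begin{theorem}\label{th:sharp}
Let $m\geq3$ be an integer and let $A>1/(m-1)$. There is a network, with all
delays positive and with $m_l\leq m$ and $a_l<A$ for every link, whose
equilibrium $\ovR$ is unstable. More precisely, there is $\epsilon_0>0$, and
there are initial data arbitrarily close to $\ovR$, for which
$|x_r(t)-\ovx_r|\geq\epsilon_0$ for some $r$ and some $t>0$.
\end{theorem}

The idea is as follows. A large number of short routes pass through the same
$m$ links, which we call stores. One store is at equilibrium and limits
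these routes, so the others can hold a surplus in their advertised rates.
When a store with surplus $H$ is suddenly drained, traffic which it admitted
earlier continues to arrive along a long route. It responds by holding the
short routes slightly below equilibrium, and each of the other $m-1$ stores
gains nearly $aH$, where $a$ is the loop gain. The total surplus grows if
$(m-1)a>1$. Further links, called clocks and gates, drain the stores in
turn. As in the classical examples of unstable queueing networks \cite{ks},
we prove instability by showing that a configuration recurs at a larger
scale.

\subsection{The network}

Fix $a$ with $1/(m-1)<a<\min\{A,2/(m-1)\}$, so that $a<1$. Fix positive
integers $N$ and $L$ such that
$$
(m-1)a(1-\delta)>1,\quad\text{where }\delta=\frac{\log(1+N)}{aN},
\qquad\text{and}\qquad ae^{aL}>1.
$$
Let $h$ be a large integer. For each $i\in\mathbb{Z}/m\mathbb{Z}$ there are
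$h^3$ \emph{stores} of class $i$, one \emph{clock} and one \emph{gate}. The
following routes have, for the moment, no delay:
\begin{itemize}
\item for each $k\leq h^3$, $h^5$ routes through the $k$th store of every
class;
\item for each store of class $i$, $h^4$ routes through that store and
clock~$i$;
\item $h^7$ routes through clock $i$ and gate $i$;
\item $Lh^2$ routes through clock $i$ alone, and $h$ through gate $i$ alone;
\item $N$ routes through gate $i$ and all the stores of class $i+1$.
\end{itemize}
There are also two kinds of long route:
\begin{itemize}
\item $h^2$ routes through clock $i$ alone, with $\tau_r=3$;
\item one route through gate $i$ and all the stores of class $i+1$, with
$\tau_r=1$, $\tau_{rl}=0$ at the stores and $\tau_{rl}=1$ at the gate.
\end{itemize}
Finally we add $\theta>0$ to every $\tau_{rl}$ and $\tau_{lr}$, where
$\theta$ is small and is chosen after $h$.

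Take any functions $p_l$ as in Section~2.1. If $n_l$ routes pass through
$l$, put $C_l=n_l+p_l(n_l)$ and $\beta_l=\alpha_ld_l$. Then $\ovy_l=n_l$, so
$\ovx_r=\ovR_l=1$ and every link of a route is a bottleneck of it. Choose
$\alpha_l$ so that $\kappa_l=a$ at stores and gates, and $\kappa_l=a/(3h^2)$
at clocks. Then $a_l\to a$ at every link as $\theta\to0$. At a clock
$m_l\leq2$, and at a gate $m_l\to2$ as $h\to\infty$. At a store,
$$
m_l=\frac{mh^5+2h^4+(N+1)(h^3+1)}{h^5+h^4+N+1}\leq m
$$
for large $h$, because $m\geq3$. So the network satisfies the bounds in
Theorem~\ref{th:sharp}.

We give all stores of a class the same initial data, and by uniqueness they
remain equal. Let $u_i$, $v_i$ and $g_i$ be the values of $R_l-1$ at the
stores, clock and gate of index $i$. Put $z=\min_iu_i$ and
$$
D_i=N(u_i\wedge g_{i-1})+u_i(t-1)\wedge g_{i-1},
$$
where omitted arguments are equal to $t$. Then
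\begin{align}
\dot u_i&=-a\big[h^5z+h^4(u_i\wedge v_i)+D_i+\xi\big],\label{eq:u}\\
\dot v_i&=-\frac a3\big[h^5(u_i\wedge v_i)+h^5(v_i\wedge g_i)+Lv_i
+v_i(t-3)+\xi\big],\label{eq:v}\\
\dot g_i&=-a\big[h^7(v_i\wedge g_i)+hg_i+N(u_{i+1}\wedge g_i)\nonumber\\
&\hspace{3.5cm}+u_{i+1}(t-2)\wedge g_i(t-1)+\xi\big].\label{eq:g}
\end{align}
The terms $\xi$, which differ between equations, account for the
non-linearity in (\ref{eq:R}) and for the extra delay $\theta$. We measure
the size of a trajectory by
$$
\cM(t)=\sup_{s\leq t}\max_i\max\big\{|u_i(s)|,|v_i(s)|,h^{-2}|g_i(s)|\big\},
$$
and assume for now that the initial data are non-negative and that
\begin{equation}
|\xi(t)|\leq h^{-5}\cM(t). \label{eq:noise}
\end{equation}

We shall repeatedly use the following comparison, and its analogue for upper
bounds. If $\dot w\geq-k(w+Q)$ on $[s,t]$, for constants $k>0$ and $Q\geq0$,
then $w^-(t)\leq w^-(s)e^{-k(t-s)}+Q$. In each of
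(\ref{eq:u}--\ref{eq:g}), every undelayed minimum is at most the variable on
the left, and the delayed term is at most $\cM$. This gives the first three
of the bounds
\begin{equation}
u_i^-\leq2h^{-5}\cM,\qquad v_i^-\leq2h^{-5}\cM,\qquad
g_i^-\leq2h^{-7}\cM,\qquad g_i\leq3h\cM. \label{eq:crude}
\end{equation}
For large $h$ these imply $\dot g_i\leq a(3h^2\cM-hg_i)$, which gives the
fourth. They also imply $\dot u_i,\dot v_i\leq K\cM$. By (\ref{eq:crude}),
$\cM$ can increase only through positive values of $u_i$ or $v_i$. So
Gronwall's inequality gives
\begin{equation}
\cM(t+s)\leq K_1\cM(t)\qquad(0\leq s\leq 11), \label{eq:growth}
\end{equation}
for as long as (\ref{eq:noise}) holds, with $K_1$ independent of $h$. The
relations (\ref{eq:u}--\ref{eq:growth}) are unchanged by translation of
time, rotation of the index $i$, and multiplication of the trajectory by a
positive constant.

\subsection{A growing oscillation}

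We first define the limiting shapes of one pulse. Let $U=1$ on
$(-\infty,0]$, and let $\dot U=-a(NU+1)$ on $[0,\delta]$. By the choice of
$\delta$ we have $U(\delta)=0$, and we put $U=0$ thereafter. Let $W=V=0$ on
$(-\infty,\delta]$ and, for $t\geq\delta$, let
$$
W(t)=a\int_\delta^tU(s-1)\,ds,\qquad
V(t)=\frac13W(t)-\frac a3\int_\delta^t\big(LV(s)+V(s-3)\big)\,ds.
$$
From time $1+\delta$ onwards, $W$ equals a constant $\chi\in[a(1-\delta),a]$.
Thus
\begin{equation}
1<(m-1)\chi<2. \label{eq:chi}
\end{equation}

The function $V$ is positive on $(\delta,3+\delta]$, where its delayed term
vanishes. We claim that it has a first zero $T_0\in(3+\delta,8]$ after time
$\delta$. Indeed $w=e^{aLt/3}V$ satisfies $\dot w=-\frac a3e^{aL}w(t-3)$ for
$t\geq2$. If $w$ were positive on $(\delta,8]$ it would be non-increasing on
$[2,8]$, giving $w(8)\leq(1-ae^{aL})w(5)<0$. The zero is simple, since
$\dot V(T_0)=-\frac a3V(T_0-3)<0$. Also $V\leq1/3$ up to time $T_0$.

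Let $\eta>0$ be a small constant, independent of $h$, to be fixed below. We
call a trajectory \emph{ready} if the following hold.
\begin{itemize}
\item[(R1)] $\cM(2)\leq2$ and $\sum_{i=1}^{m-1}u_i(2)=1$. The gaps
$\gamma_i=u_i(2)-u_{i+1}(2)$, for $1\leq i\leq m-2$, and
$\gamma_{m-1}=u_{m-1}(2)$ satisfy $\gamma_i\geq2^{i-m}/m^2$.
\item[(R2)] $u_0\leq h^{-1/4}$ on $[1,2]$.
\item[(R3)] $|v_0/H_0-V|\leq\eta$ on $[-1,2]$, for some $H_0\in[1/(2m),1]$.
\item[(R4)] $v_i\leq h^{-3/2}$ on $[-1,2]$ for $1\leq i\leq m-2$, and
$v_{m-1}\leq h^{-3/2}$ on $[0,2]$.
\end{itemize}

\begin{lemma}\label{lem:cycle}
If $\eta$ is small enough, and $h$ is then large enough, the following
holds. For any ready trajectory which satisfies
(\ref{eq:u}--\ref{eq:noise}) on $[2,13]$ and (\ref{eq:crude}) up to time
$13$, there are $t_1\in(3,9)$ and $\Sigma\geq1+((m-1)\chi-1)/m$ such that
the trajectory
$$
(\tilde u_i,\tilde v_i,\tilde g_i)(t)
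=\Sigma^{-1}(u_{i+1},v_{i+1},g_{i+1})(t+t_1)
$$
is ready.
\end{lemma}

\begin{proof}
The symbols $O$ and $o$ refer to $h\to\infty$. They are uniform over the
trajectories in question and over times up to $13$. By (\ref{eq:growth}),
$\cM=O(1)$, and so $D_i=O(1)$. We use (\ref{eq:crude}) without further
comment.

\medskip\noindent\emph{Preliminary estimates.}
The first two terms in the bracket of (\ref{eq:v}) are bounded below by
$-O(1)$. Integrating that equation therefore gives
$h^5\int_2^{13}|u_i\wedge v_i|=O(1)$. Writing $X(t)=-ah^5\int_2^tz$, we
obtain from (\ref{eq:u}) that
\begin{equation}
u_i(t)=u_i(2)+X(t)-a\int_2^tD_i+o(1). \label{eq:bal}
\end{equation}

If $u_i\geq0$ and $v_i\geq h^{-3/2}$, then the bracket in (\ref{eq:v}) is at
least $Lh^{-3/2}-O(h^{-2})>0$. This proves the following.
\begin{itemize}
\item[(A)] The inequality $v_i\leq h^{-3/2}$ persists for as long as
$u_i\geq0$.
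\end{itemize}
Say that gate $i$ is \emph{shut} on $[s,s']\subset[2,13]$ if either
$v_i(t)\geq0$ throughout that interval, or $v_i(t-3)\leq h^{-3/2}$
throughout it. We claim the following.
\begin{itemize}
\item[(B)] If gate $i$ is shut on $[s,s']$, then $h^5v_i^-$, $|g_i|$ and
$h^5u_{i+1}^-$ are $O(h^{-1/2})$ on $[s+h^{-1/2},s']$. Also
$\int_s^{s'}|D_{i+1}|=o(1)$, and $h^5\int_s^t(v_i\wedge g_i)=o(1)$ for
$t\in[s,s']$.
\end{itemize}
We use three comparisons in succession, allowing a time $h^{-1/2}/3$ for
each. First, either $v_i^-=0$ or
$\dot v_i\geq-\frac a3[(2h^5+L)v_i+O(h^{-3/2})]$, which bounds $v_i^-$.
Next, $\dot g_i\leq a[O(h^{1/2})-hg_i]$ wherever $g_i>0$, which bounds
$g_i$. Then $\dot u_{i+1}\geq-a[(h^5+h^4+N)u_{i+1}+O(h^{-1/2})]$, which
bounds $u_{i+1}^-$. The estimate for $D_{i+1}$ follows, since $D_{i+1}$ is
bounded and $-o(1)\leq D_{i+1}\leq(N+1)g_i$. Finally
$\int_s^{s'}|g_i|=O(h^{1/2})$, so integrating (\ref{eq:g}) gives
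$h^7\int_s^t(v_i\wedge g_i)=O(h^{3/2})$. This proves (B).

\medskip\noindent\emph{Step 1: the stores hold their surplus.}
Let $t_2$ be the first time in $[2,10]$ at which one of $u_1,\dots,u_{m-1}$
vanishes, or $10$ if there is none. By (R4) and (A), the clocks
$v_1,\dots,v_{m-1}$ stay at most $h^{-3/2}$ until $t_2$. So gates
$1,\dots,m-2$ are shut on $[2,t_2+3]$, and gate $m-1$ is shut on
$[3,t_2+3]$.

On $[2,t_2]$, wherever $u_0>0$ we have $z\geq0$, and so
$\dot u_0\leq O(1/h)$. By (R2), $u_0=o(1)$ on $[1,t_2]$. Hence $D_0=o(1)$ on
$[2,t_2]$, and (\ref{eq:bal}) with $i=0$ gives
\begin{equation}
X=o(1)\qquad\text{on }[2,t_2]. \label{eq:X0}
\end{equation}
By (\ref{eq:bal}) and (B), $u_i=u_i(2)+o(1)$ on this interval for
$2\leq i\leq m-1$.

Let $t_1$ be the first zero of $v_0$ in $[2,t_2\wedge9]$, or $t_2\wedge9$ if
there is none. We take $\eta<V(2)/2$, so that $v_0(2)>0$ and gate $0$ is
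shut on $[2,t_1]$. Put $H=u_1(2)$, which lies in $[1/(m-1),1]$ by (R1). Then
$u_1=H+o(1)$ on $[2,t_1]$. Consequently $t_1<t_2$, and $z=u_0$ on $[2,t_1]$.

\medskip\noindent\emph{Step 2: clock $0$ reaches zero.}
On $[2,t_1]$ we have $\dot u_0\geq-a[(h^5+h^4+N)u_0+o(1)]$, so
$h^5\int_2^{t_1}u_0^-=o(1)$. With (\ref{eq:X0}) this gives
$h^5\int_2^{t_1}|u_0|=o(1)$. Since $v_0\geq0$ on this interval,
$|u_0\wedge v_0|\leq|u_0|$. Using (B) for gate $0$, we find from
(\ref{eq:v}) that
$$
v_0(t)=v_0(2)-\frac a3\int_2^t\big(Lv_0(s)+v_0(s-3)\big)\,ds+o(1)
\qquad(2\leq t\leq t_1).
$$
The function $H_0V$ satisfies the same equation without the error term. By
(R3) and Gronwall's inequality, $|v_0/H_0-V|\leq K\eta+o(1)$ on $[-1,t_1]$,
where $K$ depends only on $a$ and $L$.

Recall that $V$ is positive on $(\delta,T_0)$ and changes sign at
$T_0\in(3+\delta,8]$. For small $\eta$ and large $h$, it follows that $t_1$
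is a zero of $v_0$ and is as close to $T_0$ as we wish. We may therefore fix
$\eta$ and a constant $\nu>0$ such that, for large $h$,
$$
3+\delta<t_1<9,\qquad v_0\leq1\text{ on }[2,t_1],\qquad
v_0\geq2\nu\text{ on }[t_1-3,t_1-1].
$$

\noindent\emph{Step 3: gate $0$ opens and drains class $1$.}
By (B) for gate $m-1$, $h^5u_0^-=o(1)$ on $[t_1,t_1+2]$. On this interval
(\ref{eq:v}) therefore gives
$$
\dot v_0\leq-\frac a3\big(\nu-3h^5v_0^-\big).
$$
So $v_0\leq0$ on $[t_1,t_1+2]$, and $h^5v_0\leq-\nu/4$ on $[t_1+1/h,t_1+2]$.
On the latter interval $\dot g_0\geq a[\nu h^2/4-hg_0-O(1)]$. Hence
$g_0\geq\nu h/8$ on $[t_1+h^{-1/2},t_1+2]$, and there
\begin{equation}
D_1(t)=Nu_1(t)+u_1(t-1). \label{eq:open}
\end{equation}
By (\ref{eq:bal}), (\ref{eq:X0}) and Step 1,
$$
u_1(t)=H-a\int_{t_1}^t(Nu_1+H)+o(1)\qquad
\big(t_1\leq t\leq t_2\wedge(t_1+1)\big).
$$
Without the error term, the solution of this equation is $HU(t-t_1)$ until
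it crosses zero, with non-zero slope, at $t_1+\delta<t_1+1$. The stores
$u_2,\dots,u_{m-1}$ are bounded away from zero until $t_2$. By Gronwall's
inequality, $u_1(t_2)=0$, $t_2=t_1+\delta+o(1)$, and $u_1=HU(t-t_1)+o(1)$ on
$[2,t_2]$.

\medskip\noindent\emph{Step 4: the other stores gain.}
In this step and the next, $t\in[t_2,t_1+2]$. Applying (B) to gates
$1,\dots,m-1$ gives $h^5u_i^-=O(h^{-1/2})$ for all $i\neq1$. So, wherever
$u_1\geq0$, equations (\ref{eq:u}) and (\ref{eq:open}) give
$$
\dot u_1(t)\leq-au_1(t-1)+O(h^{-1/2}).
$$
The right hand side is negative until time $t_1+1$, and is at most
$O(h^{-1/2})$ afterwards. Hence
\begin{equation}
u_1\leq0\text{ on }[t_2,t_1+1],\qquad
|u_1|=O(h^{-1/2})\text{ on }[t_2,t_1+2]. \label{eq:u1}
\end{equation}
Now (\ref{eq:bal}) with $i=1$ yields
$$
X(t)=a\int_{t_2}^tu_1(s-1)\,ds+o(1)=HW(t-t_1)+o(1).
$$
For $i\neq1$ we have $\int_2^t|D_i|=o(1)$. This follows from (B), together
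with the bound on $D_0$ over $[2,t_2]$ from Step 1. Therefore
\begin{equation}
u_i(t)=u_i(2)+HW(t-t_1)+o(1)\qquad(i\neq1). \label{eq:gain}
\end{equation}

\noindent\emph{Step 5: clock $1$ is set.}
On $[t_2,t_1+1]$, both $h^5z$ and $h^5(u_1\wedge v_1)$ equal $h^5u_1+o(1)$,
by (\ref{eq:u1}) and (B). On $[t_1+1,t_1+2]$ we have $z=u_1$, by
(\ref{eq:u1}), (\ref{eq:gain}) and the fact that $W(1)>0$. So
$h^5(u_1\wedge v_1)=h^5z+o(1)$ up to the first time in $[t_1+1,t_1+2]$, if
any, at which $v_1\leq u_1$. We also know that $v_1(t_2)$ and $v_1(t-3)$ are
$o(1)$, and that gate $1$ is shut. Up to that time, (\ref{eq:v}) thus gives
$$
v_1(t)=\frac13HW(t-t_1)-\frac{aL}{3}\int_{t_2}^tv_1+o(1),
$$
and so
\begin{equation}
v_1(t)=HV(t-t_1)+o(1). \label{eq:v1}
\end{equation}
Since $V>0$ on $[1,2]$ and $u_1=o(1)$, there is no such time. Both sides of
(\ref{eq:v1}) are $o(1)$ on $[2,t_2]$, so it holds on all of $[2,t_1+2]$.

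\medskip\noindent\emph{Step 6: the new trajectory is ready.}
Let $\Sigma=\sum_{i\neq1}u_i(t_1+2)$. By (\ref{eq:gain}),
$$
\Sigma=1+\big((m-1)\chi-1\big)H+o(1).
$$
By (\ref{eq:chi}) and the bounds on $H$, this satisfies the stated lower
bound, and is at most a constant less than $2$. The new gaps are
$(\gamma_{i+1}+o(1))/\Sigma\geq2^{i-m}/m^2$ for $i\leq m-2$, and
$(\chi H+o(1))/\Sigma\geq1/(2m^2)$ for $i=m-1$.

The stores $u_2,\dots,u_{m-1}$ are positive on $[2,t_1+2]$, so by (A) their
clocks are at most $h^{-3/2}$ there. Together with $v_0\leq0$ on
$[t_1,t_1+2]$, this gives (R4). On $[2,t_1+2]$ every store is at most
$1+\chi+o(1)<2$ and every clock is at most $1$. So $\cM(t_1+2)\leq2$, which
completes (R1). Condition (R2) follows from (\ref{eq:u1}), and (R3) follows
from (\ref{eq:v1}) with $H/\Sigma\in[1/(2m),1]$ in place of $H_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
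Fix $\eta$ and $h$ as in Lemma~\ref{lem:cycle}, with $h$ also large enough
that $m_l\leq m$ for all $l$. It is convenient to start the system at time
$2$. For $t\leq2$ and small $\varepsilon>0$, take
$$
u_i=\varepsilon\,\frac{2(m-i)}{m(m-1)}\quad(1\leq i\leq m-1),\qquad
v_0=\varepsilon V,
$$
with all other variables zero. These data are non-negative and Lipschitz,
and are ready after division by $\varepsilon$.

We must check (\ref{eq:noise}). Suppose that $\cM(t)\leq\rho$, with $\rho$
small. Up to time $t$ every variable has Lipschitz constant at most
$K\cM(t)$, where $K$ depends on $h$ but not on $\varepsilon$ or $\theta$.
The extra delays shift each argument by $2\theta$, so they contribute at
most $K\theta\cM(t)$ to $\xi$. With our choice of parameters the functions
$f_l$ do not depend on $\theta$, and the non-linearity in (\ref{eq:R})
contributes at most $\epsilon(\rho)\cM(t)$, where $\epsilon(\rho)\to0$ as
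$\rho\to0$. We can therefore fix $\theta,\rho>0$, independently of
$\varepsilon$, so that $a_l<A$ for all $l$ and (\ref{eq:noise}) holds for as
long as $\cM\leq\rho$.

Suppose that, after a translation and a rotation, the solution is $s$ times
a ready trajectory, with $s<\rho/(2K_1)$. By (\ref{eq:growth}), $\cM$ stays
below $\rho$ for the next $11$ units of time. Lemma~\ref{lem:cycle} then
shows that the same situation recurs with $\Sigma s$ in place of $s$. As
$\Sigma$ is bounded below by a constant greater than $1$, we eventually
reach a scale $s\geq\rho/(2K_1)$, however small $\varepsilon$ was. At that
point, by (R3), one clock exceeds its equilibrium rate by at least
$\epsilon_0=\rho V(2)/(8mK_1)$. The short routes through that clock alone
adopt this rate a time $\theta$ later.
\end{proof}

\section{Conclusion}

We have given a local stability condition for the small buffer model of
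max-min fair RCP which allows arbitrary topology, heterogeneous delays and
any number of bottlenecks on a route. The effect of ties enters through one
number at each link, the mean $m_l$. For every integer $m\geq3$,
Theorems~\ref{th:main} and~\ref{th:sharp} show that the condition
$\max_la_l<A$ guarantees local stability of all networks with
$\max_lm_l\leq m$ if and only if $A\leq1/(m-1)$. In particular, no positive
bound on the loop gains alone is sufficient for all networks. Two questions
remain.

\emph{Few bottlenecks.} We do not claim that $\Theta(m)$ is optimal for
$1<m<3$, or for non-integer $m$. With at most two bottlenecks on each route,
gains below $3/4$ suffice, and we do not know whether the constant $1$ of
\cite{vr} is valid.

\emph{Mean and maximum.} The networks of Section~3 contain a small
proportion of routes with very many bottlenecks. If every route has at most
$m$ bottlenecks then Theorem~\ref{th:main} applies with $\Theta(m)$, but the
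best constant for this smaller class of networks may be larger.

\end{document}
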